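# An Exact Method to Sample from Band-Limited Lattice Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perfectly secure lattice coding needs exact samples from a distribution on a lattice $\Lambda\subset\mathbb R^d$ induced by a band-limited density $f$. George and Kashyap sample lattice distributions approximately, using evaluations of the density and a sub-routine **ALG** that samples it on $\mathbb R^d$. We show that a single call to **ALG** yields an exact lattice sample whenever the spectrum of $f$ lies in a compact symmetric convex set containing no nonzero dual lattice vector. The expected number of evaluations is bounded independently of $f$, which may be unnormalized, multimodal and have zeros. Our algorithm rounds the continuous sample with a kernel that takes negative values. Given a basis with short Gram–Schmidt vectors, it uses $O(d)$ evaluations on average. On $\mathbb Z^d$ it uses at most $10d$ for every density admitted by the perfect secrecy scheme. We also prove two converses. Once the bandwidth exceeds the minimum distance of the dual lattice, no bounded number of calls to **ALG** suffices. At half that bandwidth, there are lattices on which even approximate sampling takes $e^{\Omega(\sqrt d)}$ queries.

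## I. Introduction

Several constructions in cryptography and coding need a random lattice point, chosen with probability proportional to a density $f$. For Gaussian $f$ there are many samplers [1]–[4], including an exact one [5]. Less is known for other densities. Kannan and Vempala [6] round continuous samples to obtain nearly uniform lattice points of a large polytope. Plançon and Prest [7] sample exactly from certain wide uniform and affine families. George and Kashyap [8] gave a general-purpose method, Independent Metropolis-Hastings with Rounding (IMHR), built on a sub-routine **ALG** that samples $f$ on $\mathbb R^d$. They proved that it is uniformly ergodic when $-\log f$ has a Lipschitz gradient.

The motivation given in [8] is the relaying scheme of Vatedka, Kashyap and Thangaraj [9], which attains perfect secrecy by taking $f$ to be band-limited. The guarantee for IMHR does not reach this application. The secrecy proof needs the prescribed distribution exactly. Moreover, the "Perfect Security" density simulated in [8] has zeros, which prevent IMHR from being even geometrically ergodic (see Section II-B). We therefore ask: *can a continuous sample from a band-limited density be turned efficiently into an exact lattice sample?* We know of no earlier sampler for this class with a cost bound that is uniform in $f$.

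We show that band-limitation itself makes this possible. Ordinary randomized rounding convolves $f$ with a nonnegative kernel, and so distorts it. A low-pass filter leaves a band-limited $f$ unchanged, but rounding with it would require negative probabilities. Our algorithm rounds with the positive part of the filter. It then compares a random level with a few partial sums of the sampling series of $f$, and either stops or moves back along a negative weight and rounds again. The output is exact, and **ALG** is called only once. Applying the one-dimensional version along the Gram–Schmidt directions of a suitable basis brings the cost down to $O(d)$ evaluations of $f$. We also show that restrictions on both the spectrum and the lattice are needed.

The method draws on several earlier ideas. Cancelling negative terms along an alternating path is the involution principle of Garsia and Milne [10]. Matchings defined through partial sums appear in extra head schemes [11]. Comparing a random level with partial sums is the basis of the series method [12, Section IV.5]. That method, like the signed-mixture sampler of [13], rejects from a known dominating density, which we do not have. The passage from one dimension to $d$ dimensions follows Babai [14] and Klein [1]. Our hard instances are products of independent random functions, in the spirit of Yamakawa and Zhandry [15].

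### A. Organization of the Paper

Section II defines the class of densities and the query model. Section III describes the algorithm. Proposition 1 shows that it is exact, and Proposition 2 gives the $O(d)$ bound. Section IV contains the two converses, Propositions 3 and 4. Section V compares the result with IMHR and lists what remains open.

## II. Preliminaries

### A. Notations

We write $a^\pm=\max(\pm a,0)$, $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$ and $\hat g(\xi)=\int g(x)e^{-2\pi i\xi^Tx}dx$. Lattices have full rank. The dual of $\Lambda$ is $\Lambda^*=\{\xi:\xi^Tz\in\mathbb Z\text{ for all }z\in\Lambda\}$. The minimum distances of $\Lambda$ and $\Lambda^*$ are $\lambda_1$ and $\lambda_1^*$, and $r_{\rm cov}$ denotes covering radius. TVD stands for total variation distance.

### B. Band-Limited Lattice Distributions

**Definition 1.** Let $K\subset\mathbb R^d$ be compact, convex and symmetric about the origin. The class $\mathcal F(K)$ consists of the continuous functions $f\ge0$ with $0<\int f<\infty$ and $\hat f=0$ outside $K$. When $K$ is the ball of radius $R$, we write $\mathcal F_R$.

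Our target is
$$P_\Lambda(z)=\frac{f(z)}{\sum_{y\in\Lambda}f(y)},\qquad z\in\Lambda .$$
Since $\mathcal F(K)$ is closed under translation, all our results also apply to cosets of $\Lambda$. The encoder of [9] samples such a distribution on the coset that represents the message, with $K$ the Voronoi region of $\Lambda^*$.

We need two standard properties of band-limited functions.

**Lemma 1.** *Let $g$ be continuous and integrable, with $\hat g=0$ outside a compact set $K$.*

*(i) The sum of $|g|$ over any coset of any lattice $\Gamma$ is finite. If $\hat g$ vanishes on $\Gamma^*\setminus\{0\}$, then*
$$\det\Gamma\sum_{y\in x+\Gamma}g(y)=\int g\qquad\text{for all }x. \tag{1}$$

*(ii) If $v\neq0$ and $|\xi^Tv|\le\theta$ on $K$, then for every $x$ the function $t\mapsto g(x+tv)$ is integrable, and its Fourier transform vanishes outside $[-\theta,\theta]$.*

*Proof:* Take a Schwartz function $\phi$ with $\hat\phi=1$ on $K$, so that $g=g*\phi$. The sums of $|\phi|$ over cosets of $\Gamma$ are uniformly bounded, as are its integrals over lines parallel to $v$. This gives both finiteness claims, and shows that the left side of (1) is continuous in $x$. Its Fourier coefficients are $\hat g(\xi)$, $\xi\in\Gamma^*$, which proves (1). Finally, Fourier inversion expresses $g(x+tv)$ as the inverse transform of a finite complex measure on $[-\theta,\theta]$. ∎

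*1) The Perfect Security distribution:* Let $\nu=d/2-1$, and let $j_\nu$ be the first positive zero of the Bessel function $J_\nu$. Up to normalization, the density of least second moment in $\mathcal F_R$ is [16]
$$f_{\rm PS}(x)=\left(\frac{J_\nu(\pi R\|x\|)}{\|x\|^{\nu}\,\big(j_\nu^2-\pi^2R^2\|x\|^2\big)}\right)^2 .$$

On $\mathbb Z^d$, IMHR is an independence chain whose proposal density is proportional to $f$. Its target $\bar\pi$ is defined when $f>0$ on $\mathbb Z^d$, and is then bounded away from zero on each unit cube. Since $f_{\rm PS}$ vanishes on certain spheres, $\operatorname{ess\,inf}f_{\rm PS}/\bar\pi=0$. By Theorem 2.1 in [17], an independence chain with this property is not geometrically ergodic.

### C. Samplers

**Definition 2.** A *sampler* for $\mathcal F(K)$ is a randomized algorithm that knows $\Lambda$ and $K$ and accesses $f$ through two kinds of *queries*:

- An *evaluation* returns $f(x)$ at a chosen $x\in\mathbb R^d$.
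- A *call to* **ALG** returns an independent sample with density $f/\int f$.

It must halt almost surely for every $f\in\mathcal F(K)$ that is not identically zero on $\Lambda$. Its *error* is the supremum over these $f$ of the TVD between its output and $P_\Lambda$. It is *exact* if its error is zero.

As in [12], operations on real numbers are taken to be exact.

### D. Facts about lattices

**Theorem 1** (see [18] for (a) and (c), and [19] for (b)).

*(a) (Minkowski) Every lattice satisfies $\lambda_1\lambda_1^*\le d$.*

*(b) (Banaszczyk) Every lattice satisfies $r_{\rm cov}(\Lambda)\lambda_1^*\le d/2$.*

*(c) (Conway–Thompson) There are self-dual lattices with $\lambda_1^2\ge(1-o(1))\,d/(2\pi e)$ as $d\to\infty$.*

## III. Signed Rounding

Let $x$ be a sample from **ALG**. If $\hat f$ vanishes on $\Lambda^*\setminus\{0\}$, then by (1), $f$ has the same sum over $x+\Lambda$ as over $\Lambda$. A naive exact sampler enumerates both sets and couples the two distributions through their cumulative sums. Its cost grows with the number of lattice points over which $f$ is spread, and so is unbounded over the class. We want a coupling that only looks near $x$.

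**Definition 3.** A *rounding kernel* for $(\Lambda,K)$ is a real, continuous, integrable function $\kappa$ with $\hat\kappa=1$ on $K$ and $\hat\kappa=0$ outside $U$. Here $U\supset K$ is some bounded, open, symmetric convex set with $U\cap\Lambda^*=\{0\}$.

If $K\cap\Lambda^*=\{0\}$, a smooth even cutoff supported close to $K$ gives a rounding kernel in the Schwartz class. Unless $K=\{0\}$, every rounding kernel takes negative values, because the transform of a probability density has modulus less than 1 away from the origin.

Put $w=(\det\Lambda)\kappa$ and $G=x+\frac12\Lambda$. For $f\in\mathcal F(K)$ we have
$$\sum_{z\in\Lambda}w(y-z)=1\qquad\text{for all }y\in G, \tag{2}$$
$$2^{-d}\sum_{y\in G}w(y-z)f(y)=f(z)\qquad\text{for all }z\in\Lambda. \tag{3}$$
Equation (2) is (1) applied to $\kappa$. For (3), the transform of $\kappa(\cdot-z)f$ vanishes outside $U+K\subset2U$, which contains no nonzero point of $(\frac12\Lambda)^*=2\Lambda^*$. By (1), the left side of (3) equals $\int\kappa(y-z)f(y)\,dy$. This is $f(z)$, since $\hat\kappa=1$ on $K$.

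List $G$ as $t_1,t_2,\ldots$ in order of increasing norm, breaking ties lexicographically. For $z\in\Lambda$ we have $z+G=G$. Define
$$a_j(z)=2^{-d}w(t_j)f(z+t_j),\qquad S_j(z)=a_1(z)+\dots+a_j(z).$$
Then $S_0(z)=0$, and $S_j(z)\to f(z)$ by (3). The limit of this series can thus be found with one evaluation.

> **Algorithm 1: Signed Rounding**
>
> **Input:** a rounding kernel, and a sample $x$ with density $f/\int f$.
> **Output:** a sample from $P_\Lambda$.
>
> Set $y\leftarrow x$ and repeat the following round.
>
> 1. Draw $z\in\Lambda$ with probability proportional to $w^+(y-z)$. Let $j$ be the index with $t_j=y-z$.
> 2. Draw $h$ uniformly from $(S_{j-1}(z),S_j(z))$.
> 3. If $h>f(z)$, let $k$ be the smallest index with $k>j$ and $S_k(z)<h$.
> 4. Otherwise, let $k$ be the largest index with $1\le k<j$ and $S_{k-1}(z)>h$. If there is none, **output** $z$ and stop.
> 5. Set $y\leftarrow z+t_k$.

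### A. Analysis of Algorithm 1

Let $n(t)$ be the number of points of $t+\frac12\Lambda$ with norm at most $\|t\|$.

**Proposition 1.** *Let $\kappa$ be a rounding kernel for $(\Lambda,K)$. For every $f\in\mathcal F(K)$, Algorithm 1 halts almost surely and its output has distribution exactly $P_\Lambda$. Its expected number of evaluations is at most*
$$\int_{\mathbb R^d}(1+n(t))\,|\kappa(t)|\,dt. \tag{4}$$

The bound (4) does not involve $f$, and it is finite for a Schwartz kernel.

*Proof:* Multiplying $f$ by a constant does not affect the algorithm, so assume $\int f=\det\Lambda$. By (1), $f$ sums to 1 over every coset of $\Lambda$, and $P_\Lambda(z)=f(z)$. Also by (1), $G$ is a uniformly random coset of $\frac12\Lambda$. Given $G$, the point $x$ has distribution $\mu(y)=2^{-d}f(y)$ on $G$. We condition on $G$.

*Matching the crossings:*

Call $(z,j,h)$ an *upcrossing* if $S_{j-1}(z)<h<S_j(z)$, and a *downcrossing* if $S_{j-1}(z)>h>S_j(z)$. We discard the countably many levels $h$ that equal some $S_j(z)$ or some $f(z)$. Let $\ell$ be the product of counting measure in $(z,j)$ and Lebesgue measure in $h$. The set of all crossings has measure
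$$\sum_{z,j}|a_j(z)|=2^{-d}\sum_j|w(t_j)|<\infty. \tag{5}$$

Fix $z$ and $h$. The sequence $S_j(z)$ starts at 0 and tends to $f(z)\ne h$. Its crossings of $h$ are therefore finite in number, and they alternate as follows.

| Level | Crossings, in order of index |
|---|---|
| $h<0$ | zero or more pairs (down, up) |
| $0<h<f(z)$ | up, then zero or more pairs (down, up) |
| $h>f(z)$ | zero or more pairs (up, down) |

Steps 3 and 4 send each paired upcrossing to the downcrossing in its pair. This map is an $\ell$-preserving bijection from the paired upcrossings onto all downcrossings. The algorithm stops exactly when it draws an unpaired upcrossing, and the unpaired upcrossings belonging to $z$ have measure $f(z)$.

In particular, $a_k(z)<0$ in Step 5. So $f(y)>0$ at the start of every round, almost surely, and the interval in Step 2 is nonempty.

*Distribution of the output:*

For a measurable set $A$ of upcrossings, let $\ell_r(A)$ be the expected number of rounds, among the first $r$, that draw a triple in $A$. We claim that $\ell_r\le\ell$ for all $r$.

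This is clear for $r=0$, so suppose it holds for $r$. A round starts at $y$ only if it is the first round and $x=y$, or if the previous round ended at a downcrossing $(z,k,h)$ with $z+t_k=y$. These downcrossings have measure $\mu(y)\sum_zw^-(y-z)$. By the induction hypothesis and the bijection, the expected number of rounds among the first $r+1$ that start at $y$ is at most
$$\mu(y)\Big(1+\sum_zw^-(y-z)\Big)=\mu(y)\sum_zw^+(y-z),$$
where the equality is (2). The expected number that start at $y$ and draw a given $z$ is thus at most $\mu(y)w^+(y-z)$. This is the length of the interval from which $h$ is drawn uniformly. Hence $\ell_{r+1}\le\ell$.

By (5), the expected number of rounds is finite, so the algorithm halts almost surely. It outputs $z$ with probability at most $f(z)$. These probabilities sum to 1, and so do the values $f(z)$. Equality therefore holds for every $z$.

*Number of evaluations:*

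A round uses at most $1+j+k$ evaluations, where we put $k=0$ in the last round. By the claim and the bijection, the expected total given $G$ is at most
$$\sum_{z,j}\big((1+j)a_j^+(z)+j\,a_j^-(z)\big)\le2^{-d}\det\Lambda\sum_{t\in G}(1+n(t))|\kappa(t)|.$$
Here we used $\sum_zf(z+t_j)=1$ and $j\le n(t_j)$. Averaging over the uniform coset $G$ gives (4). ∎

**Corollary 1.** *If $R\le(1-\delta)\lambda_1^*$ with $0<\delta<1$, then $\mathcal F_R$ has an exact sampler that calls **ALG** once and makes at most $4(77/\delta)^{2d}$ evaluations on average.*

The proof is in Appendix A. We now turn to the case in which the cost is linear in $d$.

### B. Rounding one plane at a time

For $0\le\theta<1$ and $\delta=1-\theta$, define
$$\kappa_\theta(t)=\frac{\sin(\pi(1+\theta)t)}{\pi t}\,\operatorname{sinc}^2\!\Big(\frac{\delta t}{2}\Big).$$
Its transform is the indicator of $[-\frac{1+\theta}2,\frac{1+\theta}2]$ convolved with a probability density on $[-\frac\delta2,\frac\delta2]$. So $\kappa_\theta$ is a rounding kernel for $(\mathbb Z,[-\theta,\theta])$, with $U=(-1,1)$.

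Let $b_1,\ldots,b_d$ be a basis of $\Lambda$, with Gram–Schmidt vectors $\tilde b_1,\ldots,\tilde b_d$.

> **Algorithm 2: Nearest-Plane Signed Rounding**
>
> **Input:** the vectors $b_i$ and $\tilde b_i$, and $\theta$.
> **Output:** a sample from $P_\Lambda$.
>
> Call **ALG** to get $x$, and set $v\leftarrow0$. For $i=d,\ldots,1$:
>
> 1. Set $t\leftarrow(x-v)^T\tilde b_i/\|\tilde b_i\|^2$ and $p\leftarrow x-t\tilde b_i$.
> 2. Run Algorithm 1 on $\mathbb Z$ with kernel $\kappa_\theta$, function $f_p(s)=f(p+s\tilde b_i)$ and input $t$. Let $z_i$ be its output.
> 3. Set $x\leftarrow p+z_i\tilde b_i$ and $v\leftarrow v+z_ib_i$.
>
> **Output** $v$.

**Proposition 2.** *Suppose that $|\xi^T\tilde b_i|\le\theta<1$ for all $\xi\in K$ and all $i$. Then Algorithm 2 is an exact sampler for $\mathcal F(K)$. It calls **ALG** once, and its expected number of evaluations is at most*
$$\frac{5d}{1-\theta}.$$
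*For fixed $\theta$, it uses $O(d^2)$ other operations on average.*

*Proof:* Let $E_i=\operatorname{span}(b_1,\ldots,b_i)$ and $H_i=E_i+\mathbb Zb_{i+1}+\dots+\mathbb Zb_d$. Thus $H_d=\mathbb R^d$ and $H_0=\Lambda$. Equip $H_i$ with $i$-dimensional Lebesgue measure on each of its planes. We show that at the start of stage $i$, we have $x-v\in E_i$, and $x$ has density proportional to $f$ on $H_i$. This holds for $i=d$.

Every point of $H_i$ is uniquely of the form $p+t\tilde b_i$, with $t\in\mathbb R$ and $p\in E_{i-1}+\mathbb Zb_{i+1}+\dots+\mathbb Zb_d$. Step 1 computes this decomposition. Since $b_i-\tilde b_i\in E_{i-1}$, the point lies in $H_{i-1}$ exactly when $t\in\mathbb Z$, and Step 3 leaves $x-v\in E_{i-1}$.

The density of $p$ is proportional to $\int f_p$. Given $p$, the density of $t$ is $f_p/\int f_p$. By Lemma 1(ii), $f_p\in\mathcal F([-\theta,\theta])$ almost surely. By Proposition 1, the pair $(p,z_i)$ then has density proportional to
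$$\int f_p\cdot\frac{f_p(z_i)}{\sum_{k\in\mathbb Z}f_p(k)}=f(p+z_i\tilde b_i),$$
where the equality is (1). This completes the induction. At the end, $v=x$ has distribution $P_\Lambda$.

In one dimension, $n(t)\le1+4|t|$. Since $\int\operatorname{sinc}^2=1$ and $\int\operatorname{sinc}^4=2/3$,
$$\int|t\,\kappa_\theta(t)|\,dt\le\frac2{\pi\delta},\qquad\int|\kappa_\theta|\le\sqrt{\frac{4(1+\theta)}{3\delta}}\le\frac2{\sqrt3\,\delta}.$$
The second estimate uses the Cauchy–Schwarz inequality. So (4) is at most $(8/\pi+4/\sqrt3)/\delta<5/\delta$ at each stage.

Finally, for fixed $\theta$ we have $|\kappa_\theta(t)|=O(1/(1+t^2))$, while $\sum_z\kappa_\theta^+(y-z)\ge1$. Step 1 of Algorithm 1 can therefore be done in $O(1)$ expected time, by rejection from a rounded Cauchy variable centred at $y$. Each evaluation point and each vector update costs $O(d)$ operations. ∎

**Corollary 2.** *(i) On any coset of $\mathbb Z^d$, every density admitted by the scheme of [9] can be sampled exactly with one call to **ALG** and at most $10d$ evaluations on average.*

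*(ii) Fix $\theta<1$. If $d\ge4$ and $R\max_i\|\tilde b_i\|\le\theta$, then the Perfect Security distribution on any coset of $\Lambda$ can be sampled exactly without an external **ALG**. This takes $O(d)$ Bessel function evaluations and $O(d^2)$ other operations on average.*

*Proof:* For (i), take $K=[-\frac12,\frac12]^d$ and $\theta=\frac12$. For (ii), use the exact implementation of **ALG** in Appendix B. ∎

### C. Effect of an inexact ALG

Suppose the output of **ALG** is within TVD $\epsilon$ of $f/\int f$, and Algorithm 2 is aborted if it needs more than $M$ evaluations. Couple this output with an ideal sample, and apply Markov's inequality to the ideal run. The error is then at most
$$\epsilon+\frac{5d}{(1-\theta)M}.$$
Thus the error of **ALG** is not amplified. The bound for IMHR [8, Proposition 2] multiplies it by roughly the inverse square of the minorization constant of the chain.

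## IV. Converse Results

### A. Calls to ALG

For $R\le\lambda_1^*$, the naive sampler of Section III shows that one call to **ALG** is enough. This threshold is sharp on every lattice.

**Proposition 3.** *Let $R>\lambda_1^*$. If a sampler for $\mathcal F_R$ has error less than 1, then its expected number of calls to **ALG** is unbounded over $f$. This holds however many evaluations it makes.*

*Proof:* Suppose that a sampler $\mathcal A$ makes at most $T$ calls on average for every $f$. Fix $\eta>0$. Let $\xi_0$ be a shortest nonzero vector of $\Lambda^*$. Let $\mathcal H$ be the Hilbert space of real $L^2$ functions with spectrum in the ball of radius $(R-\lambda_1^*)/2$.

Choose a Schwartz function $q\in\mathcal H$ with $q(0)\ne0$, and put $u(x)=q(x)^2\sin^2(\pi\xi_0^Tx)$. Then $u\in\mathcal F_R$, and $u$ vanishes on $\Lambda$.

Let $g=\sum_{n\ge1}2^{-n}\gamma_ne_n$, where $(e_n)$ is an orthonormal basis of $\mathcal H$ and the $\gamma_n$ are independent standard Gaussians. Evaluations at distinct points are linearly independent functionals on $\mathcal H$. Hence the finite-dimensional distributions of $g$ are nondegenerate. For $v\in\Lambda$, define members of $\mathcal F_R$ by
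$$f_v=u+\beta\,\big(g+Aq(\cdot-v)\big)^2,\qquad f_\infty=u+\beta g^2 .$$
Writing $\|g\|_\Lambda^2=\sum_{z\in\Lambda}g(z)^2$, choose $A$ so large that
$$\mathbb E\,\frac{\|g\|_\Lambda^2}{\|g\|_\Lambda^2+A^2\|q\|_\Lambda^2}\le\eta. \tag{6}$$

Let $\mathcal A'$ run $\mathcal A$, answer its calls with samples from $u/\int u$, and abort if there are more than $T/\eta$ calls. The mean TVD between $u/\int u$ and $f_v/\int f_v$ is $O(\beta)$, uniformly in $v$. Fix $\beta>0$ so small that, for each $v\in\Lambda\cup\{\infty\}$, the runs of $\mathcal A$ and $\mathcal A'$ can be coupled to agree with probability at least $1-2\eta$. Then there is a finite set $E\subset\Lambda$ such that, on $f_\infty$, $\mathcal A'$ outputs a point of $E$ with probability at least $1-3\eta$.

Condition on the internal randomness of $\mathcal A'$, including its samples, and assume it never repeats an evaluation point. Its run on $f_v$ is determined, by a rule not involving $v$, by the values of $g+Aq(\cdot-v)$ at the points it evaluates. The density of any finite sequence of such values is a product of nondegenerate conditional Gaussian densities. As $\|v\|\to\infty$, it converges pointwise to the corresponding density for $g$.

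By Fatou's lemma, the probability that $\mathcal A'$ outputs a point of $E$ on $f_v$ has limit inferior at least $1-3\eta$. For $\mathcal A$, the limit inferior is at least $1-5\eta$. On the other hand, the value of $P_\Lambda(E)$ for $f_v$ converges to a limit no larger than the ratio in (6). The error of $\mathcal A$ is therefore at least $1-6\eta$, and $\eta$ was arbitrary. ∎

### B. Total number of queries

The next result shows that the polynomial cost in Proposition 2 cannot be extended to all lattices, even with unlimited computation between queries.

**Proposition 4.** *There are absolute constants $c,C>0$ such that the following holds. Let $R\le\lambda_1^*$, and suppose that $s=R\lambda_1/\sqrt d\ge C\log(2d)$. Then every sampler for $\mathcal F_R$ with error at most $1/2$ makes at least $e^{cs}$ queries on average for some $f$.*

*Proof:* Put $m=\lfloor s/10\rfloor$ and
$$N=\lceil e^m\rceil,\quad T=\lfloor e^{m/200}\rfloor,\quad\epsilon=T^{-8},\quad\tau=\frac R{4\sqrt{md}},\quad D=\frac{T\sqrt d}\tau .$$
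Theorem 1(a) gives $m^2\le d/100$. Taking $C$ large makes $m$ large and ensures $d\le e^{m/2}$. Below, $o(1)$ refers to $m\to\infty$, uniformly in the other parameters.

*Choice of frequencies:*

We claim that there are vectors $\xi_{j,a}\in\mathbb R^d$, for $j\le m$ and $a\le N$, with two properties.

- (F1) For distinct tuples $(a_j),(b_j)\in\{1,\ldots,N\}^m$, we have $\tau\sqrt d\le\|\sum_j(\xi_{j,a_j}-\xi_{j,b_j})\|\le R/2$.
- (F2) Each $\rho_j(v)=N^{-1}\sum_ae^{2\pi i\xi_{j,a}^Tv}$ satisfies $|\rho_j(v)|\le\epsilon$ on the shell $\lambda_1/4\le\|v\|\le D$.

Draw the vectors independently from $\mathcal N(0,\tau^2I)$. The squared norm in (F1) is distributed as $2l\tau^2\chi_d^2$, where $l$ is the number of positions in which the tuples differ. We have $d/2\le\chi^2_d\le2d$ except with probability at most $2e^{-d/16}$. There are at most $N^{2m}\le e^{d/25}$ pairs, so (F1) holds with probability $1-o(1)$.

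Under (F1), each $|\rho_j|$ is $\pi R$-Lipschitz. It therefore suffices to have $|\rho_j|\le\epsilon/2$ on an $\epsilon/(2\pi R)$-net of the shell. There is such a net with $e^{O(dm)}$ points. On the shell,
$$\mathbb E\rho_j(v)=e^{-2\pi^2\tau^2\|v\|^2}\le e^{-7m}\le\epsilon/4 .$$
By Hoeffding's inequality, each $\rho_j$ fails at a given net point with probability at most $4e^{-N\epsilon^2/64}$. Since $N\epsilon^2\ge e^{0.9m}$, a union bound proves the claim. Fix such frequencies.

*The hard densities:*

Let $\psi$ be the probability density proportional to $\prod_i\operatorname{sinc}^4(\tau x_i/2)$. Its spectrum lies in $[-\tau,\tau]^d$, and $\int\|x\|^2\psi\le d/\tau^2$. By (1), applied to $\psi$ and to $\|x\|^2\psi$, the function $p=(\det\Lambda)\psi$ is a probability distribution on $\Lambda$ with the same second moment. Both $\psi$ and $p$ give mass at most $4/T^2$ to $\{\|x\|>D/2\}$.

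Let $\gamma_1,\ldots,\gamma_m$ be independent standard complex Gaussian vectors in $\mathbb C^N$. Define
$$g_j(x)=\frac1{\sqrt N}\sum_a\gamma_{j,a}e^{2\pi i\xi_{j,a}^Tx},\qquad F=\prod_{j=1}^m|g_j|^2,\qquad f=\psi F .$$
We can write $g_j(x)=\langle\gamma_j,k_j(x)\rangle$, where the $k_j(x)$ are unit vectors with $|\langle k_j(x),k_j(y)\rangle|=|\rho_j(x-y)|$.

By (F1), $f\in\mathcal F_{3R/4}$, and only the constant term of $F$ contributes to $\int f$. Hence
$$Z:=\int f=\prod_j\frac{\|\gamma_j\|^2}N,\qquad P_\Lambda(z)=\frac{p(z)F(z)}Z .$$
By Chebyshev's inequality, all $m$ factors of $Z$ exceed $1-N^{-1/3}$ with probability $1-o(1)$. So the event $\mathcal E=\{Z^T\ge1/2\}$ has probability $1-o(1)$. Also,
$$\mathbb EZ^T=\prod_{l=0}^{T-1}(1+l/N)^m\le2 .$$

Call $z\in\Lambda$ *good* if $\|z\|\le D/2$ and $\sum_j|g_j(z)|^2\ge3m/2$. For fixed $x$, the variables $|g_j(x)|^2$ are independent unit exponentials. Weighting their law by $F(x)$ makes them independent Gamma variables with mean and variance 2. Since $Z\ge1/2$ on $\mathcal E$, Chebyshev's inequality gives
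$$\mathbb E\,P_\Lambda(\text{not good})\le\mathbb P(\mathcal E^c)+2\Big(\frac4{T^2}+\frac8m\Big)=o(1). \tag{7}$$

We will show that an algorithm making at most $T$ queries outputs a good point with probability $o(1)$. We give it $T$ samples $x_1,\ldots,x_T$ at the outset. We reveal every $g_j$ at each sample and at each evaluation point, and we count its output as one more evaluation point.

*Effect of the samples:*

Let $\mathcal I$ be the event that the following hold for all $j$ and all $t\ne t'$:
$$\|x_t\|\le D/2,\quad|g_j(x_t)|\le T,\quad\operatorname{dist}(x_t,\Lambda)\ge\lambda_1/4,\quad\|x_t-x_{t'}\|\ge\lambda_1/4 .$$
By the weighting used in (7), the probability that $\mathcal E$ holds and one of the first two conditions fails is at most $(8+4m)/T$. By (1), the samples are independent and uniform modulo $\Lambda$. A ball of radius $\lambda_1/4$ has volume at most $2^{-d}\det\Lambda$, so the last two conditions fail with probability at most $T^22^{-d}$. Thus $\mathbb P(\mathcal I)=1-o(1)$.

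Let $\mathbb Q$ be the law under which the samples are instead drawn from $\psi$, independently of the $\gamma_j$. Then $d\mathbb P/d\mathbb Q=W/Z^T$, where $W=\prod_tF(x_t)$ and $\mathbb E_{\mathbb Q}W=\mathbb EZ^T\le2$. Both $W$ and $\mathcal I$ are determined by the *initial data*, meaning the samples and the values $g_j(x_t)$. Therefore
$$\mathbb P(\text{good output})\le o(1)+4\sup_{\mathcal I}\,\mathbb Q(\text{good output}\mid\text{initial data}). \tag{8}$$

*Effect of the evaluations:*

Work under $\mathbb Q$, given initial data in $\mathcal I$ and the internal randomness of the algorithm. Let $\Pi_{j,n}$ be the orthogonal projection onto the span of the vectors $k_j(\cdot)$ at the samples and at the first $n$ evaluation points. After $n$ evaluations, each $\Pi_{j,n}\gamma_j$ is known. By induction on $n$, the vectors $(I-\Pi_{j,n})\gamma_j$ are conditionally independent standard Gaussians on the orthogonal complements.

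By (F2), the Gram matrix of $k_j(x_1),\ldots,k_j(x_T)$ is at least $I/2$, so $\|\Pi_{j,0}\gamma_j\|^2\le2T^3$. Each evaluation adds at most 1 to this squared norm in expectation. By Markov's inequality, except with probability at most $3m/T$,
$$\|\Pi_{j,n}\gamma_j\|\le T^2\qquad\text{for all }j\text{ and all }n\le T+1. \tag{9}$$

Say that a lattice point $z$ with $\|z\|\le D/2$ is *exposed* at time $n$ if $\|\Pi_{j,n}k_j(z)\|>T^{-3}$ for some $j$. No point is exposed at time 0, since $\|\Pi_{j,0}k_j(z)\|^2\le2T\epsilon^2$. A good output is exposed at the end.

Consider any $M\le T^8$ points exposed through the same $j$. By (F2), the Gram matrix of their vectors $k_j(z)$ has norm at most 2. Summing over these points,
$$MT^{-6}\le\sum_z\|\Pi_{j,n}k_j(z)\|^2\le2\operatorname{rank}\Pi_{j,n}\le5T .$$
So $M\le5T^7<T^8$. It follows that at most $5mT^7$ points are ever exposed.

Whether $z$ is first exposed at time $n$ is determined before the $n$th answer is seen. Suppose that it is, and that (9) holds up to time $n-1$. Given the past, the $g_j(z)$ are then independent complex Gaussians, with variances at most 1 and means of modulus at most $1/T$. The conditional probability that $z$ is good is at most the probability that a sum of $m$ independent unit exponentials exceeds $1.4m$. By the Chernoff bound, this is at most $e^{-m/20}$.

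Summing over $z$ and $n$, the supremum in (8) is at most $3m/T+5mT^7e^{-m/20}=o(1)$.

Finally, suppose a sampler has error at most $1/2$ and makes at most $T/10$ queries on average for every $f$. Stop it after $T$ queries. By (7), it still outputs a good point with probability at least $0.4-o(1)$, which contradicts (8). Since $T/10\ge e^{cs}$ for a suitable $c$, the proposition follows. ∎

**Corollary 3.** *Take the lattices of Theorem 1(c) and $R=\lambda_1^*/2$, so that every density in $\mathcal F_R$ is admitted by the scheme of [9]. The optimal worst-case expected number of queries is then between $e^{\Omega(\sqrt d)}$ and $e^{O(d)}$, both for exact sampling and for error $1/2$.*

*Proof:* Here $s=\Omega(\sqrt d)$. Apply Proposition 4 and Corollary 1. ∎

## V. Discussion

For band-limited densities, signed rounding replaces the Markov chain of [8] by a procedure that is exact, uses one continuous sample, and needs neither gradients nor an estimate of a mixing time. On $\mathbb Z^d$, the rate proved in [8] for an $L$-smooth potential contains the factor $e^{-dL/8}$. The cost in Proposition 2 is linear in $d$ and requires no bound on $L$. IMHR remains applicable to densities that are not band-limited, such as the Gaussian, which our algorithm does not cover.

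Algorithm 2 has the same outer loop as Klein's algorithm. In Klein's algorithm the one-dimensional normalizing sums vary slightly with the coset, and exactness requires a rejection step [5]. Here those sums are constant by (1). The difficulty is that they are unknown, and Algorithm 1 avoids computing them.

We have not closed the gap in Corollary 3, and we do not know whether $O(d)$ evaluations are optimal in Proposition 2. Proposition 4 concerns black-box access, so it does not exclude a faster sampler designed for one known density.

## References

[1] P. Klein, "Finding the closest lattice vector when it's unusually close," in *Proc. SODA*, 2000.

[2] C. Gentry, C. Peikert, and V. Vaikuntanathan, "Trapdoors for hard lattices and new cryptographic constructions," in *Proc. STOC*, 2008.

[3] C. Peikert, "An efficient and parallel Gaussian sampler for lattices," in *Proc. CRYPTO*, 2010.

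[4] Z. Wang and C. Ling, "On the geometric ergodicity of Metropolis-Hastings algorithms for lattice Gaussian sampling," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[5] Z. Brakerski, A. Langlois, C. Peikert, O. Regev, and D. Stehlé, "Classical hardness of learning with errors," in *Proc. STOC*, 2013.

[6] R. Kannan and S. Vempala, "Sampling lattice points," in *Proc. STOC*, 1997.

[7] M. Plançon and T. Prest, "Exact lattice sampling from non-Gaussian distributions," in *Proc. PKC*, 2021.

[8] A. J. George and N. Kashyap, "An MCMC method to sample from lattice distributions," arXiv:2101.06453, 2021.

[9] S. Vatedka, N. Kashyap, and A. Thangaraj, "Secure compute-and-forward in a bidirectional relay," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[10] A. M. Garsia and S. C. Milne, "Method for constructing bijections for classical partition identities," *Proc. Natl. Acad. Sci. USA*, vol. 78, 1981.

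[11] A. E. Holroyd and Y. Peres, "Extra heads and invariant allocations," *Ann. Probab.*, vol. 33, 2005.

[12] L. Devroye, *Non-Uniform Random Variate Generation*. Springer, 1986.

[13] C. P. Robert and J. Stoehr, "Simulating signed mixtures," arXiv:2401.16828, 2024.

[14] L. Babai, "On Lovász' lattice reduction and the nearest lattice point problem," *Combinatorica*, vol. 6, 1986.

[15] T. Yamakawa and M. Zhandry, "Verifiable quantum advantage without structure," *J. ACM*, vol. 71, 2024.

[16] W. Ehm, T. Gneiting, and D. Richards, "Convolution roots of radial positive definite functions with compact support," *Trans. Amer. Math. Soc.*, vol. 356, 2004.

[17] K. L. Mengersen and R. L. Tweedie, "Rates of convergence of the Hastings and Metropolis algorithms," *Ann. Statist.*, vol. 24, 1996.

[18] J. Milnor and D. Husemoller, *Symmetric Bilinear Forms*. Springer, 1973, ch. II.

[19] W. Banaszczyk, "New bounds in some transference theorems in the geometry of numbers," *Math. Ann.*, vol. 296, 1993.

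[20] C. A. Rogers, "A note on coverings and packings," *J. London Math. Soc.*, vol. 25, 1950.

## Appendix A: Signed rounding on an arbitrary lattice

We prove Corollary 1. Scale so that $\lambda_1^*=1$. Let $V_d\le(2\pi e/d)^{d/2}$ be the volume of the unit ball.

We first enlarge the dual lattice by a greedy argument of Rogers [20]. Any lattice $\Gamma$ satisfies
$$r_{\rm cov}(\Gamma)\le\tfrac12r_{\rm cov}(\Gamma)+\max_{v\in\Gamma/2}\operatorname{dist}(v,\Gamma).$$
If $r_{\rm cov}(\Gamma)>2$, some $v\in\Gamma/2$ is thus at distance more than 1 from $\Gamma$. Replacing $\Gamma$ by $\Gamma\cup(\Gamma+v)$ halves the determinant and adds no vector shorter than 1. Starting from $\Lambda^*$, this process must stop, because a lattice of minimum distance 1 has determinant at least $2^{-d}V_d$.

It ends with a lattice $\Gamma\supset\Lambda^*$ of minimum distance 1 and determinant at most $2^dV_d$. By (1), the cosets of $\Gamma^*$ in $\Lambda$ are equally likely under $P_\Lambda$. We can choose one uniformly and sample on it. So we may assume that $\det\Lambda^*\le2^dV_d$.

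Comparing volumes of Voronoi cells and using Theorem 1(b),
$$n(t)\le\frac{V_d(2\|t\|+d)^d}{\det\Lambda}\le\big(4\pi e(1+2\|t\|/d)\big)^d .$$
With $r_0=2d/\delta$, this gives $1+n(t)\le2(20\pi e/\delta)^d\max(1,\|t\|/r_0)^d$.

Let $\phi$ be the density of the first $d$ coordinates of a uniform point on the sphere of radius $\delta/2$ in $\mathbb R^{6d+2}$. Then
$$\hat\phi(t)=(3d)!\,(2/r)^{3d}J_{3d}(r),\qquad r=\pi\delta\|t\| .$$
Let $\hat\kappa$ be the convolution of $\phi$ with the indicator of the ball of radius $1-\delta/2$. This defines a rounding kernel, with $U$ the open unit ball. Since $|\hat\phi|\le1$ and $|J_{3d}|\le1$, we have $|\kappa(t)|\le V_d\min(1,r_0/\|t\|)^{3d}$.

Finally, $\int\min(1,r_0/\|t\|)^{2d}dt=2V_dr_0^d$. So (4) is at most
$$4(20\pi e/\delta)^dV_d^2r_0^d\le4\big(80\pi^2e^2/\delta^2\big)^d\le4(77/\delta)^{2d}. \qquad ∎$$

## Appendix B: An exact ALG for the Perfect Security density

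Let $X$ have density proportional to $f_{\rm PS}$. Its direction is uniform and independent of $r=\pi R\|X\|$, which has density
$$h(r)=\frac{2j_\nu^2\,r\,J_\nu(r)^2}{(j_\nu^2-r^2)^2},\qquad r>0 .$$
The normalization follows from Plancherel's theorem for the Hankel transform and the Lommel integrals
$$\int_0^1J_\nu(j_\nu s)J_\nu(rs)\,s\,ds=\frac{j_\nu J_{\nu+1}(j_\nu)J_\nu(r)}{j_\nu^2-r^2},\qquad\int_0^1J_\nu(j_\nu s)^2s\,ds=\frac{J_{\nu+1}(j_\nu)^2}2 .$$

For $d\ge4$ we have $\nu\ge1$. Hence $|J_\nu|\le1$ and $|J_\nu'|=\frac12|J_{\nu-1}-J_{\nu+1}|\le1$, which give $|J_\nu(r)|\le\min(1,|r-j_\nu|)$. Together with $(r+j_\nu)^2\ge4rj_\nu$, this yields
$$h(r)\le\frac{j_\nu}2\min\big(1,(r-j_\nu)^{-2}\big).$$
The right side has integral $2j_\nu$ over $\mathbb R$, and its normalization can be sampled by inversion. Rejection sampling therefore produces $r$ exactly in $2j_\nu=O(d)$ expected trials. ∎
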